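# Active Ranking of Experts by Counting Votes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranking of $n$ experts from noisy, actively chosen evaluations on $d$ tasks, when of any two experts one is at least as good as the other on every task. Saad, Verzelen and Carpentier showed that two experts with mean performance vectors $M_1,M_2$ can be ordered at confidence $1-\delta$ with $\log(1/\delta)\,d/\|M_1-M_2\|_2^2$ queries, up to logarithmic factors. We give a short proof of this theorem. Randomly drawn tasks cast independent votes, and the first expert to collect about $3\log(2/\delta)$ votes wins. The analysis consists of estimating two expectations and applying Chernoff's bound. Sharing the tasks among all experts then gives the theorems on full ranking and best expert identification. All three bounds have fewer logarithmic factors than the original ones.

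## 1 Introduction

Suppose that a learner has to order $n$ experts and may, in each round, observe the noisy performance of one expert on one of $d$ tasks. The mean performances form an unknown matrix $M$ whose rows are totally ordered coordinatewise. Two experts may differ slightly on many tasks or markedly on a few, and the learner does not know which is the case.

Saad, Verzelen and Carpentier [12] proved that the cost of comparing two experts is governed by
$$H=\frac{d}{\|M_1-M_2\|_2^2}.$$
Their upper bound [12, Theorem 4.1] is the core of their paper, and their results for general $n$ are deduced from it. Its proof reduces the gap vector to an effective sparsity and amplitude, searches over both parameters, and runs median elimination on a random set of tasks for each guess. Eight lemmas are needed, most of them to follow the proportion of informative tasks through the elimination rounds.

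We show that none of these steps is necessary. Let $x_j=|M_{1j}-M_{2j}|\in[0,1]$. If $J$ is a uniform task and $U$ is an independent uniform variable on $[0,1]$, then
$$\mathbb P(x_J^2\ge U)=1/H. \tag{1}$$
So it suffices to examine about $H$ random tasks, at squared resolutions spread evenly over $[0,1]$. Squared resolution $u$ costs about $1/u$ queries, and the total is $H$ times a harmonic sum. The examinations are independent, and we only need to count their outcomes.

Our contributions are as follows. Section 4 treats two experts. Section 5 treats full ranking and best expert identification with a single procedure, without sorting or maximum-search routines. The theorems of [12] are phrased as guarantees for particular procedures. We establish all the guarantees of its Theorems 4.1, 5.1 and 5.2, under the same assumptions, for simpler procedures with the same inputs and outputs. We do not analyse median elimination itself. The proofs, given in the appendix, use no result from the literature.

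## 2 Problem formulation and notation

Write $[n]=\{1,\dots,n\}$. A query to $(i,j)\in[n]\times[d]$ returns a fresh independent sample from an unknown distribution $\nu_{ij}$ with mean $M_{ij}$. The learner may randomize, and decides from past observations what to query and when to stop. Its total number of queries is $N$. We keep the assumptions of [12].

**Assumption 1.**

- *Monotonicity:* for some permutation $\pi$ of $[n]$, we have $M_{\pi(1)j}\ge\dots\ge M_{\pi(n)j}$ for every task $j$.
- *Bounded means:* all entries of $M$ lie in $[0,1]$.
- *Identifiability:* for ranking, the rows of $M$ are distinct. For best expert identification, row $\pi(1)$ differs from every other row.

**Assumption 2.** If $X\sim\nu_{ij}$, then $\mathbb E\,e^{\lambda(X-M_{ij})}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

In ranking identification **(R)** the learner must output $\pi$. In best expert identification **(B)** it must output $\pi(1)$. In both cases it may fail with probability at most $\delta\in(0,1)$.

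**Notation:** The $i$-th row of $M$ is $M_i$, and $c,c_0$ are numerical constants. We write $u\vee v=\max\{u,v\}$ and $\log_+u=1\vee\log u$. As usual, the logarithms in the bounds of [12] are read as $\log_+$, since those bounds would otherwise vanish at, for example, $d=1$. Finally, for $u>0$ we set
$$R(u)=\lceil\log_2(4u)\rceil,\qquad\text{so that}\qquad 4u\le 2^{R(u)}<8u,$$
with the conventions $d/0=\infty$ and $R(\infty)=\infty$.

## 3 Related work

**Active ranking and clustering:** The model and the three theorems are due to [12]. Graf, Thuot and Verzelen [6] study a closely related detection problem in clustering. They also use an effective sparsity and a two-parameter search, combined with Sequential Halving and building on its analysis in [13]. Saad, Thuot and Verzelen [11] exploit the whole gap matrix to identify a Condorcet winner in dueling bandits, without monotonicity.

**Link to work investment:** The idea of examining many random items coarsely and a few finely, with comparable effort at each scale, is Levin's economical work investment strategy [10]. See [5, 2] for its use in property testing. Our schedule is an instance of it. Sample sizes inversely proportional to an index also appear in Successive Rejects [1]. What we add is the application to this problem through (1), together with a single vote count that controls both the error and the stopping time.

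**Link to adaptive signal detection and biased coins:** Castro [3] detects a signal of known sparsity by subsampling coordinates and then eliminating them adaptively. Jamieson, Haas and Recht [8] search for a heavy coin and handle unknown parameters by doubling, a device that both [12] and we borrow. They also study strategies that flip every coin equally often, and show that these are much worse when the parameters are unknown. That lower bound does not apply here, since our sample sizes vary and the baseline gap is known to be zero.

**Elimination of experts:** Ceasing to sample an arm once its status is settled is a standard idea, found in successive elimination [4] and in active ranking by Borda scores [7]. Section 5 uses it in the same way. For background on sub-Gaussian variables and Chernoff's method, see [9].

## 4 Comparing two experts ($n=2$)

Algorithm 1 receives a confidence level $\delta$ and a precision $\epsilon\ge0$. It performs a fixed sequence of independent *probes*. A probe of *resolution* $h$ draws a random task and samples it often enough to notice a gap of size $h$.

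Stage $r$ uses the squared resolutions $\ell/2^r$, $\ell=1,2,\dots$, which discretize the variable $U$ in (1). Only the first $3d$ values of $\ell$ are needed. Indeed, a single task visible at all of them is already expected to be drawn three times.

> **Algorithm 1: Vote-compare$(\delta,\epsilon)$**
>
> Set $L=\lceil 3\log(2/\delta)\rceil$. Both experts start with no votes, and votes are never reset.
>
> For each stage $r=1,\dots,R(d/\epsilon^2)$ and each $\ell=1,\dots,\min\{2^r,3d\}$, set
> $$h=\sqrt{\ell/2^r},\qquad t=\lceil 32r/h^2\rceil,$$
> and perform the following probe $L$ times.
>
> 1. Draw a new task $J$ uniformly from $[d]$, and query each expert $t$ times on $J$.
> 2. If one expert's empirical mean in this probe exceeds the other's by at least $h/2$, give that expert a vote.
> 3. If that expert now has $L$ votes, stop and output it.
>
> If the stages are exhausted, output `null`.

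**Theorem 4.1.** *Let $n=2$ and let Assumptions 1 and 2 hold. For $\delta\in(0,1)$ and $\epsilon\ge0$, put*
$$H=\frac{d}{\|M_1-M_2\|_2^2},\qquad H_\epsilon=\min\{H,\,d/\epsilon^2\}.$$
*Let $\hat k$ be the output of Algorithm 1. With probability at least $1-\delta$, the following hold together:*

- *$\hat k\in\{\texttt{null},\pi(1)\}$;*
- *if $\epsilon\le\|M_1-M_2\|_2$, then $\hat k=\pi(1)$;*
- *the number of queries satisfies*
$$N\le c\,\log_+(d)\,\log_+(H_\epsilon)\,\log_+(1/\delta)\,H_\epsilon .$$

This is the bound of [12, Theorem 4.1] without the additional factor $\log(d)\log\log(H_\epsilon\vee d)$.

The proof rests on two expectations. Even if the probes went on forever, the worse expert would receive at most $3L/8$ votes on average. The better expert receives at least $5L/2$ votes on average in stage $R(H)$ alone. Both counts are sums of independent indicators, so the threshold $L$ separates them.

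The observations affect only when Algorithm 1 stops and what it outputs. The rate $H$ can therefore be reached without steering queries toward promising tasks.

## 5 Ranking estimation (general $n$)

Since the sequence of probes does not depend on the data, all pairs of experts can share it. Algorithm 2 runs all the comparisons at once and retires an expert when it is no longer needed.

> **Algorithm 2: Vote-rank$(\delta)$**
>
> Initially all experts are active, and every pair has an open *duel* with its own two vote counts.
>
> Follow the sequence of probes of Vote-compare$(\delta/n^2,0)$, with its value of $L$. In each probe:
>
> 1. Draw one task $J$ uniformly from $[d]$, and query each active expert $t$ times on $J$.
> 2. In every open duel between active experts, apply the voting rule of Algorithm 1. An expert reaching $L$ votes wins the duel, which closes.
> 3. For **(R)**, retire every expert whose duels are all closed. For **(B)**, retire every expert who has lost a duel.
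>
> For **(R)**, stop when no expert is active, and order the experts by decreasing number of wins, breaking ties arbitrarily.
>
> For **(B)**, stop when at most one expert is active, and output it (any expert if none is left).

### 5.1 Ranking identification

**Theorem 5.1.** *Let Assumptions 1 and 2 hold for **(R)**, let $\delta\in(0,1)$, and put $H_i=d/\|M_{\pi(i)}-M_{\pi(i+1)}\|_2^2$ for $i\in[n-1]$. With probability at least $1-\delta$, Algorithm 2 outputs $\pi$ and*
$$N\le c\,\log_+(d)\,\log_+(n/\delta)\sum_{i=1}^{n-1}H_i\log_+(H_i).$$

### 5.2 Best expert identification

**Theorem 5.2.** *Let Assumptions 1 and 2 hold for **(B)**, let $\delta\in(0,1)$, and put $G_i=d/\|M_{\pi(1)}-M_{\pi(i)}\|_2^2$ for $2\le i\le n$. With probability at least $1-\delta$, Algorithm 2 outputs $\pi(1)$ and*
$$N\le c\,\log_+(d)\,\log_+(n/\delta)\sum_{i=2}^{n}G_i\log_+(G_i).$$

### 5.3 Discussion

Let $H^*=\max_iH_i$ and $G^*=\max_iG_i$. The table lists, up to constants, the factor multiplying each complexity term. All logarithms are read as $\log_+$.

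| Term | Factor in [12] | Factor here |
|---|---|---|
| $H_\epsilon$ | $\log^2(d)\log(H_\epsilon)\log\log(H_\epsilon\vee d)\log(1/\delta)$ | $\log(d)\log(H_\epsilon)\log(1/\delta)$ |
| $\sum_iH_i$ | $\log(n)\log^2(d)\log(H^*)\log(n\log(H^*\vee d))\log(1/\delta)$ | $\log(d)\log(H^*)\log(n/\delta)$ |
| $\sum_iG_i$ | $\log^2(d)\log^2(G^*)\log(n\log d)\log(1/\delta)$ | $\log(d)\log(G^*)\log(n/\delta)$ |

Since $\log_+(n/\delta)\le2\log_+(n)\log_+(1/\delta)$, each of our bounds implies the corresponding bound of [12] for all values of the parameters.

## 6 Conclusion

The upper bounds for active ranking under monotonicity follow from counting independent votes. The squared Euclidean distance enters directly through (1), so no notion of sparsity is needed. We have not revisited the lower bounds of [12], and we do not claim that the remaining logarithmic factors are optimal.

## References

[1] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

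[2] P. Berman, S. Raskhodnikova and G. Yaroslavtsev. $L_p$-testing. *STOC*, 2014.

[3] R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20(4):2217–2246, 2014.

[4] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7:1079–1105, 2006.

[5] O. Goldreich. On multiple input problems in property testing. ECCC report TR13-067, 2013.

[6] M. Graf, V. Thuot and N. Verzelen. Clustering items through bandit feedback: finding the right feature out of many. arXiv:2503.11209, 2025.

[7] R. Heckel, N. B. Shah, K. Ramchandran and M. J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics* 47(6):3099–3126, 2019.

[8] K. Jamieson, D. Haas and B. Recht. The power of adaptivity in identifying statistical alternatives. *NIPS*, 2016. See also arXiv:1603.08037.

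[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[10] L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica* 7(4):357–363, 1987.

[11] E. M. Saad, V. Thuot and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

[12] E. M. Saad, N. Verzelen and A. Carpentier. Active ranking of experts based on their performances in many tasks. *ICML*, PMLR 202:29490–29513, 2023. arXiv:2306.02628.

[13] Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. *ICML*, 2023.

## A Proof of Theorem 4.1

By symmetry we may take $\pi(1)=1$, so that $x_j=M_{1j}-M_{2j}\in[0,1]$ and $H\ge1$. Generate in advance the tasks and samples of all probes of all stages $r\ge1$. These probes are independent, and the algorithm reads an initial segment of them.

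**Lemma A.1.** *A probe of stage $r$ and resolution $h$ votes for expert 2 with probability at most $e^{-2r}$. It votes for expert 1 with probability at least $\frac56\,\mathbb P(x_J\ge h)$, where $J$ is uniform on $[d]$.*

*Proof.* Let $\hat x$ be the empirical mean of expert 1 minus that of expert 2. By Assumption 2, $\mathbb E[e^{\lambda(x_J-\hat x)}\mid J]\le e^{\lambda^2/t}$. Markov's inequality with $\lambda=th/4$ gives
$$\mathbb P\big(\hat x\le x_J-h/2\ \big|\ J\big)\le e^{-th^2/16}\le e^{-2r}\le\tfrac16 .$$
Suppose that $\hat x>x_J-h/2$. Then expert 2 gets no vote, because $x_J\ge0$. If also $x_J\ge h$, then expert 1 gets a vote. ∎

**Part 1: the worse expert gets few votes.** Let $W$ be the number of votes for expert 2 over all stages. Stage $r$ has at most $2^rL$ probes, so by Lemma A.1,
$$\mathbb E W\le L\sum_{r\ge1}2^re^{-2r}=\frac{2L}{e^2-2}\le\frac{3L}8 .$$

**Part 2: the better expert gets many votes.** Let $V$ be the number of votes for expert 1 in stage $R(H)$, and put $m=2^{R(H)}\ge4H$. By Lemma A.1, and since $mx_j^2\le m$,
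$$\mathbb E V\ \ge\ \frac{5L}6\sum_{\ell=1}^{\min\{m,3d\}}\mathbb P\big(mx_J^2\ge\ell\big)\ =\ \frac{5L}6\cdot\frac1d\sum_{j=1}^d\min\big\{3d,\lfloor mx_j^2\rfloor\big\}.$$
The average over $j$ is at least $3$. This is clear if one of its terms equals $3d$. Otherwise it is at least $\frac1d\sum_j(mx_j^2-1)=m/H-1\ge3$. Hence $\mathbb EV\ge5L/2$.

**Part 3: conclusion.** By Chernoff's bound (Lemma D.1), the event
$$\mathcal E=\{W<L\}\cap\{V\ge L\}$$
has probability at least $1-2e^{-L/3}\ge1-\delta$. On $\mathcal E$, expert 2 never reaches $L$ votes, and expert 1 reaches $L$ votes by the end of stage $R(H)$. This gives the first claim. It also gives the second, because $\epsilon\le\|x\|_2$ implies $R(H)\le R(d/\epsilon^2)$.

It remains to count queries. A probe has $t\le33\,r2^r/\ell$, and $\sum_{\ell\le3d}1/\ell\le\log(9d)$. So for any $u>0$, the number of queries to one expert in stages $1,\dots,R(u)$ is at most
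$$33L\log(9d)\sum_{r=1}^{R(u)}r2^r\ \le\ Q_\delta(u):=c_0\log_+(d)\log_+(u)\log_+(1/\delta)\,u, \tag{2}$$
where we used $2^{R(u)}<8u$. (The sum is empty if $R(u)\le0$.) On $\mathcal E$, the algorithm stops by the end of stage $\min\{R(H),R(d/\epsilon^2)\}=R(H_\epsilon)$. Hence $N\le2Q_\delta(H_\epsilon)$, which is the third claim. ∎

## B Full ranking: proof of Theorem 5.1

Relabel the experts so that $\pi$ is the identity. For every probe, generate in advance its task and the samples of all $n$ experts. If $a<b$ and $M_a\ne M_b$, the data of the pair $(a,b)$ have the law considered in Appendix A, with confidence parameter $\delta/n^2$. Let $\mathcal E_{ab}$ be the corresponding event $\mathcal E$. By a union bound, all these events hold with probability at least $1-\delta$, and we assume that they do.

Both members of an open duel are active, so an open duel misses no probe. Hence every duel $\{a,b\}$ is won by the better expert, by the end of stage $R(d/\|M_a-M_b\|_2^2)$. Expert $a$ thus wins exactly $n-a$ duels, and the output is $\pi$.

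Put $H_0=H_n=0$. By monotonicity, $d/\|M_a-M_b\|_2^2$ is at most $H_a$ when $b>a$, and at most $H_{a-1}$ when $b<a$. So expert $a$ retires by the end of stage $R(H_{a-1}\vee H_a)$. By (2),
$$N\le\sum_{a=1}^nQ_{\delta/n^2}(H_{a-1}\vee H_a)\le2\sum_{i=1}^{n-1}Q_{\delta/n^2}(H_i).$$
The bound follows since $\log_+(n^2/\delta)\le2\log_+(n/\delta)$. ∎

## C Best expert identification: proof of Theorem 5.2

Use the construction of Appendix B. By identifiability, the events $\mathcal E_{12},\dots,\mathcal E_{1n}$ are defined. They all hold with probability at least $1-\delta$, and we assume that they do.

Expert 1 then loses no duel and stays active. Each expert $b\ge2$ loses to expert 1 by the end of stage $R(G_b)$, unless it has already retired. So the output is expert 1. Moreover, expert 1 is queried only in probes where another expert is queried equally often. By (2),
$$N\le2\sum_{b=2}^nQ_{\delta/n^2}(G_b),$$
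which gives the stated bound. ∎

## D Technical results

We include the standard proof of the Chernoff bounds used above.

**Lemma D.1.** *Let $Z$ be a sum of finitely or countably many independent Bernoulli variables, with finite mean $\mu$, and let $L>0$.*

- *If $\mu\le3L/8$, then $\mathbb P(Z\ge L)\le e^{-L/3}$.*
- *If $\mu\ge5L/2$, then $\mathbb P(Z\le L)\le e^{-L/3}$.*

*Proof.* A Bernoulli variable $B$ with mean $p$ satisfies $\mathbb Ee^{\lambda B}=1+p(e^\lambda-1)\le e^{p(e^\lambda-1)}$. Multiplying these bounds and passing to the limit (by monotone or bounded convergence) gives $\mathbb Ee^{\lambda Z}\le e^{\mu(e^\lambda-1)}$. Markov's inequality with $\lambda=1$ and $\lambda=-1$ yields
$$\mathbb P(Z\ge L)\le e^{(e-1)\mu-L},\qquad \mathbb P(Z\le L)\le e^{L-(1-1/e)\mu}.$$
Finally, $\frac38(e-1)\le\frac23$ and $\frac52(1-1/e)\ge\frac43$. ∎
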